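\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cstar}{c_*}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{Bands and Gaps for Sub-Gamma Frontiers: How Fast the Pole Can Fall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be centered, with finite nonzero variance $V$ and a finite exponential moment on the
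right, and let $\cstar(v)$ be the least pole of a right sub-gamma bound with proxy $v$. For
infinitely divisible laws, Chen and Wang gave conditions under which the drop
$\cstar(V)-\cstar((1+\eps)V)$ has order $\eps^{1/2}$ or $\eps^{2/3}$ as $\eps\downarrow0$. We
determine every order it can have. With no further assumption on $X$, the drop vanishes, or is
asymptotically linear, or scales with exponents confined to one of the bands
$[\frac12,\frac23]$, $[\frac34,\frac45]$, $[\frac56,\frac67],\dots$ No law has an exponent in
a gap, and every profile allowed by a band is, up to constant factors, the drop of a compound
Poisson law. Given $V$ and $\cstar(V)$, we also find sharp lower bounds for the whole curve
$\cstar$. The extremal law is a two-point law in general and a Poisson law under infinite
divisibility. Among infinitely divisible laws in a given band, its jumps are proportional to
the zeros of a Laguerre polynomial. As a consequence, a sub-Gaussian bound for any law, or a
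sub-gamma bound for an infinitely divisible law, yields a variance-exact Bernstein bound with
a best possible pole.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ be a centered random variable with variance $V\in(0,\infty)$, and suppose that
$K_X(t)=\log\E e^{tX}$ is finite for some $t>0$. A proxy $v>0$ and a pole $c\ge0$ form a
\emph{feasible pair} for $X$ when
\begin{equation}\label{eq:sg}
  K_X(t)\le\frac{vt^2}{2(1-ct)},\qquad 0\le t<1/c,
\end{equation}
where $1/0=\infty$. Each such pair gives the Bernstein inequality
$\PP\{X\ge\sqrt{2vx}+cx\}\le e^{-x}$ \cite[Section~2.4]{BLM}. For $v\ge V$ let $\cstar(v)$ be
the least feasible pole. The variance-exact pole $\cstar(V)$ was studied for beta laws in
\cite{Skorski} and for infinitely divisible laws in \cite{Chen,CWdir}.

Chen and Wang \cite{CW} introduced the whole curve $v\mapsto\cstar(v)$, the \emph{frontier},
for infinitely divisible laws. They showed that a small increase of the proxy can buy a much
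larger decrease of the pole. Write
\[
  \rho(\eps)=\cstar(V)-\cstar\bigl((1+\eps)V\bigr)
\]
for this drop. Under a hypothesis they call pure local control, together with moment and
nondegeneracy conditions, it has order $\eps^{1/2}$ or $\eps^{2/3}$
\cite[Theorems~5.1 and~5.2]{CW}. They also note that, if their objective function has a leading
correction of integer order $j$, the drop has order $\eps^{j/(j+1)}$
\cite[Remark~5.3]{CW}. No law with $j\ge3$ is exhibited there.

We ask how far these results can be taken. Which functions occur as the drop near $\eps=0$?
And how low can the frontier go once its starting point is known? We answer both questions,
for infinitely divisible laws and for arbitrary laws. The possible exponents below $1$ turn
out to form neither a sequence nor an interval. They form the set
\begin{equation}\label{eq:bands}
  \bigcup_{k\ge1}\Bigl[1-\frac1{2k},\,1-\frac1{2k+1}\Bigr]
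  =\Bigl[\frac12,\frac23\Bigr]\cup\Bigl[\frac34,\frac45\Bigr]\cup
   \Bigl[\frac56,\frac67\Bigr]\cup\cdots .
\end{equation}

\subsection*{Method}

The variance-exact envelope is itself the cumulant generating function of a compound Poisson
variable $W$ with exponential jumps \cite[Theorem~4.3]{Chen}. When the frontier has infinite
initial slope, its edge is decided by the first moment at which $X$ differs from $W$. The
envelope forces that moment of $X$ to be the smaller one. It is therefore finite if its order
is even, but it may be $-\infty$ if its order is odd. The first alternative produces the gaps
and the second fills the bands. For the converse we graft a heavy left tail onto a Gauss
quadrature rule, in such a way that an interpolation remainder keeps the envelope valid on its
whole domain. The lower bounds for the whole curve come from quadrature and from a
single-crossing property.

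\subsection*{Results}

Put $c_0=\cstar(V)$ and $\theta=v/V$. Let $\cB_k$ be the class of functions
$\omega:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:Bk}
  \lambda^{1-\frac1{2k}}\le\frac{\omega(\lambda\eps)}{\omega(\eps)}\le\lambda^{1-\frac1{2k+1}},
  \qquad \eps>0,\ \lambda\ge1 .
\end{equation}
The assumptions of the first paragraph are in force throughout. Infinite divisibility is
assumed only where stated.

\begin{enumerate}
\item[(i)] \emph{Bands and gaps} (Theorem~\ref{thm:bands}). Either $\rho\equiv0$, or
$\rho(\eps)\sim A\eps$ with $0<A<\infty$, or $\rho\sim\omega$ for some $k\ge1$ and
$\omega\in\cB_k$. In the last case we say that $X$ lies in band $k$.

\item[(ii)] \emph{The lowest frontier in a band} (Theorem~\ref{thm:laguerre}). If $X$ is
infinitely divisible and lies in band $k$ or a later one, then
$\cstar(\theta V)\ge c_0\Lambda_k(\theta)$ for all $\theta\ge1$. Here $\Lambda_k$ is the
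frontier of a compound Poisson law in band $k$ whose jumps are the zeros of the Laguerre
polynomial $L_k^{(2)}$. It satisfies $1-\Lambda_k(1+\eps)\sim A_k\eps^{1-1/(2k)}$, where
\begin{equation}\label{eq:Ak}
  A_k=\frac{2k}{(2k-1)^{1-1/(2k)}}\binom{2k+2}{k}^{-1/(2k)} .
\end{equation}

\item[(iii)] \emph{Every band is filled} (Theorem~\ref{thm:fill}). Each $\omega\in\cB_k$ is
comparable near $0$ to the drop of a compound Poisson law. For $\beta<1$ and $A>0$, an
infinitely divisible law with $c_0=1$ and $\rho(\eps)\sim A\eps^\beta$ exists exactly when
$\beta$ belongs to \eqref{eq:bands} and, if $\beta=1-1/(2k)$, also $A\le A_k$.

\item[(iv)] \emph{The lowest frontier overall} (Theorem~\ref{thm:lowest}). Among all laws with
given $V$ and $c_0$, a single two-point law minimises $\cstar(v)$ for every $v$. For an
infinitely divisible law with $c_0>0$, the ratio of $\cstar(\theta V)$ to the Poisson frontier
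$\Lambda_1(\theta)$ is nondecreasing. In particular
\[
  \cstar(\theta V)\ge c_0\Lambda_1(\theta)\ge c_0\bigl(1-\sqrt{\theta-1}\bigr).
\]

\item[(v)] \emph{Sharp return to the true variance} (Corollary~\ref{cor:return}). If
$K_X(t)\le vt^2/2$ for all $t\ge0$, with $v>V$, then
\[
  c_0\le\tfrac23\sqrt V\sinh(u/2),\qquad\text{where $u>0$ solves }\frac{\sinh u}{u}=\frac vV .
\]
If $X$ is infinitely divisible and $(v,c)$ is feasible, then $c_0\le c/\Lambda_1(v/V)$. Both
bounds are attained.
\end{enumerate}

The closest earlier work is \cite{CW}. The variational formula \eqref{eq:var} and the
localisation argument in Lemma~\ref{lem:drop} are adapted from it. Its lower bounds on the
frontier \cite[Proposition~4.2 and Theorem~5.5]{CW} use the abscissa of convergence or the
growth of $K_X$, whereas those in (iv) use only $V$ and $c_0$. Bernstein inequalities with the
true variance for unbounded variables, with a logarithmic factor in the scale, are known up
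to absolute constants \cite{Kolt}; see also \cite{SS}. The first bound in (v) gives the exact
scalar constant under a sub-Gaussian hypothesis, and its evaluation uses the Kearns--Saul
inequality \cite{KS,BK}.

The remaining tools are classical. The extremal property of Gauss quadrature belongs to the
Chebyshev--Markov theory \cite{Karlin,Szego}. Two-point and Poisson laws are the extremal
laws of Bennett \cite{Bennett} and Hoeffding \cite{Hoeffding} for variables bounded above; no
boundedness is assumed here. The link between tails and Taylor remainders of Laplace
transforms is familiar from \cite{BD}.

\section{Setting}\label{sec:setting}

Throughout, $X$ is centered, $0<V<\infty$, and $\tau=\sup\{t:K_X(t)<\infty\}>0$. We use
$1/\infty=0$. Unless another limit is named, $\sim$ and $\asymp$ refer to the argument tending
to $0$ from above, and $\asymp$ means that the ratio stays between two positive constants.
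We write $U_\pm=\max\{\pm U,0\}$. Since $X_+$ has all moments, $\E X^j$ is defined in
$[-\infty,\infty]$ for every integer $j\ge1$.

For $N\ge1$ write $e^z=\sum_{j<N}z^j/j!+z^Nh_N(z)$, so that
\[
  h_N(z)=\frac1{(N-1)!}\int_0^1(1-u)^{N-1}e^{uz}\,du ,
\]
and put $r_N(z)=z^Nh_N(-z)$ for $z\ge0$.

\begin{lemma}[One-sided expansion]\label{lem:taylor}
Let $N\ge2$. The ratio of $r_N(z)$ to $\min\{z^{N-1},z^N\}$ lies between two positive constants
on $(0,\infty)$, and
\begin{equation}\label{eq:rscale}
  s^{N-1}r_N(z)\le r_N(sz)\le s^Nr_N(z),\qquad s\ge1,\ z\ge0 .
\end{equation}
If $\E|U|^{N-1}<\infty$ and $\E e^{t_0U}<\infty$ for some $t_0>0$, then as $t\downarrow0$
\begin{equation}\label{eq:taylor}
  \E e^{tU}=\sum_{j<N}\frac{t^j}{j!}\E U^j+\frac{t^N}{N!}\bigl(\E U_+^N+o(1)\bigr)
  +(-1)^N\,\E r_N(tU_-),
\end{equation}
and $t^{-N}\E r_N(tU_-)\to\E U_-^N/N!\in[0,\infty]$.
\end{lemma}

\begin{proof}
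Each $h_N$ is positive and increasing, with $h_N(0)=1/N!$. So $r_N(z)/z^N=h_N(-z)$ decreases
from $1/N!$. Also $r_N(z)/z^{N-1}=1/(N-1)!-h_{N-1}(-z)$ increases and is bounded. This proves
the claims about $r_N$. Now take expectations in the expansion of $e^{tU}$. Apply dominated
convergence to the remainder on $\{U\ge0\}$ and monotone convergence on $\{U<0\}$.
\end{proof}

By Jensen's inequality $K_X(t)>0$ for $t>0$. Define
\[
  f_X(t)=\frac{Vt^2}{2K_X(t)}\quad(t>0),\qquad f_X(0)=1 .
\]
This function vanishes where $K_X=\infty$. It is positive and continuous on every interval
$[0,s]$ with $K_X(s)<\infty$; continuity at $0$ is \eqref{eq:taylor} with $N=2$. The pair
$(\theta V,c)$ is feasible exactly when
\begin{equation}\label{eq:line}
  f_X(t)\ge\frac{1-ct}{\theta}\qquad\text{for all }t>0,
\end{equation}
the condition being automatic for $t\ge1/c$. Hence, as in \cite[Theorem~3.3]{CW} but without
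any need for infinite divisibility,
\begin{equation}\label{eq:var}
  C_X(\theta):=\cstar(\theta V)=\max\Bigl\{0,\ \sup_{t>0}\frac{1-\theta f_X(t)}t\Bigr\},
  \qquad\theta\ge1 .
\end{equation}
The function $C_X$ is convex, nonincreasing and at least $1/\tau$. Taking $N=3$ in
\eqref{eq:taylor} gives, with limits in $[-\infty,\infty)$,
\begin{equation}\label{eq:third}
  \frac{K_X(t)-Vt^2/2}{t^3}\to\frac{\E X^3}6,\qquad \frac{1-f_X(t)}t\to\frac{\E X^3}{3V}.
\end{equation}
The objective in \eqref{eq:var} is at most $1/t$, so $\E X^3/(3V)\le c_0<\infty$. For
$\theta>1$ it tends to $-\infty$ at the origin. Consequently the supremum is attained whenever
$\tau=\infty$, $\theta>1$ and $C_X(\theta)>0$.

Suppose that $X$ is infinitely divisible. Kolmogorov's representation
\cite[Lemma~2.1]{CW} provides a \emph{canonical variable} $Z$ with
\begin{equation}\label{eq:kolm}
  K_X(t)=V\int_0^t(t-u)\,\E e^{uZ}\,du,\qquad
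  \frac1{f_X(t)}=2\int_0^1(1-u)\,\E e^{utZ}\,du .
\end{equation}
The L\'evy measure is $Vz^{-2}\,\PP(Z\in dz)$ on $\R\setminus\{0\}$, and the Gaussian variance
is $V\PP(Z=0)$. Every probability law on $\R$ occurs as the law of $Z$. Moreover
$\E|X|^{j+2}<\infty$ if and only if $\E|Z|^j<\infty$ \cite[Corollary~25.8]{Sato}, and then the
cumulant $\kappa_{j+2}(X)$ equals $V\E Z^j$. If $\PP(Z>0)>0$ then $f_X(t)\to0$ as $t\to\infty$,
so $C_X>0$ everywhere. Otherwise $f_X\ge1$ and $C_X\equiv0$.

\section{Edge behaviour: bands and gaps}\label{sec:bands}

If $c_0=1/\tau$ the frontier is constant. Assume therefore that $c_0>1/\tau$. Let $W$ be the
centered compound Poisson variable with intensity $V/(2c_0^2)$ and exponential jumps of mean
$c_0$. Then
\[
  K_W(t)=\frac{Vt^2}{2(1-c_0t)},\qquad t<1/c_0 .
\]
Define the \emph{deficit} $D(t)=f_X(t)-1+c_0t$, which is nonnegative by \eqref{eq:line}. Formula
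\eqref{eq:var} becomes
\begin{equation}\label{eq:rho}
  \rho(\eps)=\min\Bigl\{c_0,\ \inf_{t>0}\frac{D(t)+\eps f_X(t)}t\Bigr\}.
\end{equation}
Fix $T\in(1/c_0,\tau)$. Then
\begin{equation}\label{eq:far}
  D(t)/t\ge c_0-1/T>0,\qquad t\ge T .
\end{equation}
Since $f_X(1/c_0)>0$, the positive zeros of $D$ all lie in $(0,1/c_0)$. They are the points of
that interval at which $K_X=K_W$. We call them \emph{contact points}.

The relevant deficits are equivalent to functions $d:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:dscale}
  s^{2k}d(t)\le d(st)\le s^{2k+1}d(t),\qquad t>0,\ s\ge1,
\end{equation}
for an integer $k\ge1$. Such a $d$ is a continuous increasing bijection of $(0,\infty)$, and
$d(t)/t$ is increasing.

\begin{lemma}[From the deficit to the drop]\label{lem:drop}
Let $d$ satisfy \eqref{eq:dscale} and put $\omega_d(\eps)=\inf_{t>0}\{d(t)+\eps\}/t$. Then
$\omega_d\in\cB_k$ and
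\begin{equation}\label{eq:inverse}
  \frac{\eps}{d^{-1}(\eps)}\le\omega_d(\eps)\le\frac{2\eps}{d^{-1}(\eps)} .
\end{equation}
Assume that $c_0>1/\tau$ and that there is no contact point. Then $D\sim d$ implies
$\rho\sim\omega_d$, and $D\asymp d$ implies $\rho\asymp\omega_d$.
\end{lemma}

\begin{proof}
Put $t_\eps=d^{-1}(\eps)$. The upper bound in \eqref{eq:inverse} is the value at $t_\eps$. For
the lower bound, use $\eps/t\ge\eps/t_\eps$ when $t\le t_\eps$, and $d(t)/t\ge\eps/t_\eps$ when
$t\ge t_\eps$.

For every $s\ge1$ we have $\omega_d(\lambda\eps)=\inf_t\{d(st)+\lambda\eps\}/(st)$. With
$s=\lambda^{1/(2k)}$ we get $d(st)\ge\lambda d(t)$, and with $s=\lambda^{1/(2k+1)}$ we get
$d(st)\le\lambda d(t)$. These give the two halves of \eqref{eq:Bk}. In particular
$\omega_d(\eps)\to0$.

Suppose that $D/d$ and $f_X$ take values in $[m,M]\subset(0,\infty)$ on $(0,\delta]$. On
$[\delta,\infty)$ the function $d(t)/t$ is bounded away from zero. So is $D(t)/t$, by
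continuity, the absence of contact points and \eqref{eq:far}. For small $\eps$ the infimum
defining $\omega_d$ may thus be restricted to $(0,\delta]$. The infimum in \eqref{eq:rho},
restricted to $(0,\delta]$, then lies between $m\omega_d(\eps)$ and $M\omega_d(\eps)$. It tends
to zero, so it eventually equals $\rho(\eps)$. When $D\sim d$, both $m$ and $M$ can be taken
arbitrarily close to $1$.
\end{proof}

For a power $d(t)=\gamma t^\alpha$, direct minimisation gives
\begin{equation}\label{eq:power}
  \omega_d(\eps)=A(\alpha,\gamma)\,\eps^{1-1/\alpha},\qquad
  A(\alpha,\gamma)=\frac{\alpha\,\gamma^{1/\alpha}}{(\alpha-1)^{1-1/\alpha}} .
\end{equation}

\begin{theorem}[Bands and gaps]\label{thm:bands}
Let $X$ be centered with $0<V<\infty$ and $\tau>0$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $c_0=1/\tau$. Then $\rho\equiv0$.
\item[(b)] $c_0>1/\tau$ and there is a contact point. Then $\rho(\eps)\sim A\eps$ for some
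$A\in(0,\infty)$.
\item[(c)] $c_0>1/\tau$ and there is no contact point. Then there is a least integer $N$ with
$\E X^N\ne\E W^N$. It satisfies $N\ge4$, and
\[
  \rho\sim\omega\quad\text{for some }\omega\in\cB_k,\qquad k=\lfloor N/2\rfloor-1 .
\]
If $\E X^N$ is finite, as it always is when $N$ is even, then
\begin{equation}\label{eq:integer}
  \rho(\eps)\sim A(N-2,\gamma)\,\eps^{1-\frac1{N-2}},\qquad
  \gamma=\frac{2(\E W^N-\E X^N)}{V\,N!}>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $1/\tau\le C_X(\theta)\le c_0$, the cases are exhaustive and (a) is clear.

(b) If $t_0$ is a contact point, \eqref{eq:rho} and \eqref{eq:far} give
\[
  \min\Bigl\{c_0-\frac1T,\ \frac\eps T\min_{[0,T]}f_X\Bigr\}\le\rho(\eps)\le
  \frac{\eps f_X(t_0)}{t_0}.
\]
As $\rho$ is concave with $\rho(0)=0$, the ratio $\rho(\eps)/\eps$ is monotone. It therefore has
a positive finite limit.

(c) The law of $W$ is determined by its moments, because its moment generating function is
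finite near $0$. It differs from the law of $X$, because its abscissa of convergence is
$1/c_0<\tau$. So $N$ exists. Clearly $N\ge3$ and $\E|X|^{N-1}<\infty$.

For $0<t<1/c_0$,
\begin{equation}\label{eq:KD}
  K_W(t)-K_X(t)=\frac{Vt^2}2\cdot\frac{D(t)}{(1-c_0t)f_X(t)}>0 .
\end{equation}
Hence $\Delta(t)=\E e^{tW}-\E e^{tX}$ is positive and $\Delta(t)\sim Vt^2D(t)/2$. On the other
hand, Lemma~\ref{lem:taylor} gives
\begin{equation}\label{eq:Delta}
  \Delta(t)=\frac{t^N}{N!}\bigl(\E W^N-\E X_+^N+o(1)\bigr)-(-1)^N\,\E r_N(tX_-).
\end{equation}

\emph{Finite moment.} If $\E X_-^N<\infty$, then $\Delta(t)/t^N\to(\E W^N-\E X^N)/N!$. This limit
is nonzero, hence positive. So $D(t)\sim d(t):=\gamma t^{N-2}$. As $N-2\in\{2k,2k+1\}$, the
inequalities \eqref{eq:dscale} hold.

\emph{Infinite moment.} If $\E X_-^N=\infty$, the last term of \eqref{eq:Delta} dominates. Since
$\Delta>0$, the integer $N$ must be odd, so $N=2k+3$ and
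\[
  D(t)\sim d(t):=\frac{2}{Vt^2}\,\E r_N(tX_-).
\]
Now \eqref{eq:dscale} follows from \eqref{eq:rscale}.

\emph{Exclusion of $N=3$.} In both cases $D(t)/t^{N-2}$ has a limit in $(0,\infty]$. If $N=3$,
this limit, the absence of contact points and \eqref{eq:far} would give $\inf_{t>0}D(t)/t>0$.
That contradicts \eqref{eq:rho} at $\eps=0$. So $N\ge4$ and $k\ge1$. Lemma~\ref{lem:drop} and
\eqref{eq:power} complete the proof.
\end{proof}

\begin{corollary}[Forbidden exponents]\label{cor:gaps}
Suppose $\rho(\eps)/\eps\to\infty$. Then $X$ lies in exactly one band $k$, and every limit
point of $\log\rho(\eps)/\log\eps$ belongs to $[1-\frac1{2k},1-\frac1{2k+1}]$. If in addition
$\liminf\rho(\eps)/\eps^{1-1/(2j+1)}=0$ for an integer $j\ge1$, then $k\ge j+1$, and so
$\rho(\eps)=O(\eps^{1-1/(2j+2)})$.
\end{corollary}

\begin{proof}
Only case (c) is possible. For $\eps\le1$, taking $\lambda=1/\eps$ in \eqref{eq:Bk} gives
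$\omega(1)\eps^{1-1/(2k+1)}\le\omega(\eps)\le\omega(1)\eps^{1-1/(2k)}$. All the claims follow,
since the bands are disjoint.
\end{proof}

For instance, a superlinear drop that is $o(\eps^{2/3})$ along one sequence is automatically
$O(\eps^{3/4})$. The next section finds the best constant in such statements.

\section{The lowest frontier in a band}\label{sec:laguerre}

We recall Gauss quadrature \cite[Sections~3.3--3.4]{Szego}. Let $\pi$ be a probability law with
infinite support and all moments finite, and let $p_m$ be its monic orthogonal polynomial of
degree $m$. The zeros of $p_m$ are simple and lie in the interior of the convex hull of the
support. The \emph{$m$-point Gauss rule} of $\pi$ is a probability law $G$, with positive weight
at each zero and no other mass, that has the same moments as $\pi$ up to order $2m-1$. Since
$x^{2m}-p_m(x)^2$ has degree below $2m$,
\begin{equation}\label{eq:gausserr}
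  \int x^{2m}\,d\pi-\int x^{2m}\,dG=\int p_m^2\,d\pi>0 .
\end{equation}

\begin{lemma}[Markov's extremal property]\label{lem:markov}
If a probability law $\mu\ne G$ has the same moments as $G$ up to order $2m-1$, then
$\int e^{tx}\,d\mu>\int e^{tx}\,dG$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $q$ be the polynomial of degree at most $2m-1$ that matches $e^{tx}$ and its derivative at
the zeros of $p_m$. Then $e^{tx}-q(x)=t^{2m}e^{t\xi}p_m(x)^2/(2m)!$ for some $\xi=\xi(x)$. Also
$\int q\,d\mu=\int q\,dG=\int e^{tx}\,dG$. This gives the weak inequality. Equality would put all
the mass of $\mu$ on the zeros of $p_m$, and the moments would then force $\mu=G$.
\end{proof}

Let $\Gamma$ be the law with density $x^2e^{-x}/2$ on $(0,\infty)$. Since
$K_W''(t)=V(1-c_0t)^{-3}$, the canonical variable of $W$ is $c_0$ times a variable with law
$\Gamma$. From now on $p_k$ and $G_k$ denote the monic orthogonal polynomials and the Gauss rules
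of $\Gamma$. By \cite[Section~5.1]{Szego},
\begin{equation}\label{eq:norm}
  p_k=(-1)^kk!\,L_k^{(2)},\qquad \int p_k^2\,d\Gamma=\frac{k!\,(k+2)!}2 .
\end{equation}

\begin{definition}
Let $Y_k$ be the centered compound Poisson variable with variance $1$ and canonical law $G_k$,
and put $\Lambda_k=C_{Y_k}$.
\end{definition}

\begin{proposition}[Laguerre frontiers]\label{prop:Lambda}
The variable $Y_k$ lies in band $k$, $\Lambda_k(1)=1$, and
$1-\Lambda_k(1+\eps)\sim A_k\eps^{1-1/(2k)}$ with $A_k$ as in \eqref{eq:Ak}. For all
$\theta\ge1$,
\begin{equation}\label{eq:explicit}
  \Lambda_k(\theta)\ge\Bigl(1-\frac1{2k}\Bigr)\theta^{-2/(2k-1)},\qquad
  \Lambda_1(\theta)\ge1-\sqrt{\theta-1}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:markov} with $\mu=\Gamma$ and \eqref{eq:kolm} give $K_{Y_k}(t)<t^2/\{2(1-t)\}$ on
$(0,1)$. As $\E Y_k^3=3$, \eqref{eq:third} shows that $c_0=1$. There is no contact point and
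$\tau=\infty$, so Theorem~\ref{thm:bands}(c) applies.

By \eqref{eq:gausserr} and \eqref{eq:norm}, the cumulants of $W$ and $Y_k$ first differ at order
$N=2k+2$, where the difference is $k!(k+2)!/2$. The same is then true of their moments. Hence
\eqref{eq:integer} holds with $\gamma=\binom{2k+2}k^{-1}$, which gives $A_k$.

Next, $1/f_{Y_k}(t)=\sum_{j\ge0}2t^j\int x^j\,dG_k/(j+2)!$. The coefficients are positive and the
first $2k$ of them equal $1$. The arithmetic--geometric mean inequality gives
$1/f_{Y_k}(t)\ge2k\,t^{k-1/2}$. Taking $t=\theta^{2/(2k-1)}$ in \eqref{eq:var} proves the first
bound.

For the second, let $\theta>1$ and $\eta=\sqrt{\theta-1}$. Since $G_1=\delta_3$,
\[
  \frac{1-2\eta+2\eta^2}{f_{Y_1}(2\eta)}\ge(1-2\eta+2\eta^2)(1+2\eta+3\eta^2+3\eta^3)
  =1+\eta^2+\eta^3+6\eta^5\ge\theta .
\]
So the objective in \eqref{eq:var} is at least $1-\eta$ at $t=2\eta$.
\end{proof}

\begin{theorem}[Sharp lower bound in a band]\label{thm:laguerre}
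Let $X$ lie in band $k$ or in a later band.
\begin{enumerate}
\item[(i)] If $X$ is infinitely divisible, then $C_X(\theta)\ge c_0\Lambda_k(\theta)$ for every
$\theta\ge1$. Equality holds at some $\theta>1$ if and only if $Z/c_0$ has law $G_k$, and then
it holds at all $\theta$.
\item[(ii)] In general $C_X\ge C_Q$, where the law of $Q$ is the $(k+1)$-point Gauss rule of the
law of $W$. The variable $Q$ lies in band $k$ and has the same $V$ and $c_0$ as $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bands} we have $N\ge2k+2$. So $X$ and $W$ share their moments, and hence
their cumulants, up to order $2k+1$.

(i) The variable $Z/c_0$ has the moments of $\Gamma$ up to order $2k-1$. If its law is $G_k$,
then $f_X(t)=f_{Y_k}(c_0t)$ by \eqref{eq:kolm}, so $C_X=c_0\Lambda_k$. Otherwise
Lemma~\ref{lem:markov} gives $f_X(t)<f_{Y_k}(c_0t)$ for all $t>0$. For $\theta>1$ the supremum
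defining $\Lambda_k(\theta)$ is attained, so $C_X(\theta)>c_0\Lambda_k(\theta)$.

(ii) Lemma~\ref{lem:markov} gives $K_Q\le K_X$ on $(0,\infty)$, so $C_Q\le C_X$. It also gives
$K_Q<K_W$ on $(0,1/c_0)$. As $\E Q^3=3Vc_0$, the variance-exact pole of $Q$ is $c_0$, and $Q$ has
no contact point. Since $Q$ is bounded, it falls under Theorem~\ref{thm:bands}(c), with
$N=2k+2$ by \eqref{eq:gausserr}.
\end{proof}

\section{Every band is filled}\label{sec:fill}

Fix $k\ge1$ and put $n=2k+1$. Let $x_1,\dots,x_n>0$ be the nodes of $G_n$ and $w_1,\dots,w_n$ its
weights. Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials at these nodes. They have
degree $2k$. So there is $\eta_k>0$ such that every measure $\mu$ on $[1,\infty)$ with
\begin{equation}\label{eq:small}
  0<\int z^{2k}\,\mu(dz)\le\eta_k
\end{equation}
satisfies $|\int\ell_i(-z)\,\mu(dz)|<w_i$ for all $i$. Write $\check\mu$ for the image of $\mu$
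under $z\mapsto-z$.

\begin{lemma}[Grafting a left tail]\label{lem:graft}
Under \eqref{eq:small},
\begin{equation}\label{eq:graft}
  \check\mu+\sum_{i=1}^n\Bigl(w_i-\int\ell_i(-z)\,\mu(dz)\Bigr)\delta_{x_i}
\end{equation}
is the canonical law of a centered compound Poisson variable $X$ with $V=c_0=1$, $\tau=\infty$ and
no contact point. Its deficit satisfies
\begin{equation}\label{eq:graftD}
  D(t)\sim
  \begin{cases}
   \dfrac{2t^n}{(n+2)!}\displaystyle\int|p_n(-z)|\,\mu(dz), &\text{if }\int z^n\,d\mu<\infty,\\[3mm]
   2\displaystyle\int_0^1(1-u)\int r_n(utz)\,\mu(dz)\,du, &\text{otherwise}.
  \end{cases}
\end{equation}
In both cases
\begin{equation}\label{eq:graftorder}
  D(t)\asymp t^{2k}\int\min\{1,tz\}\,z^{2k}\,\mu(dz).
\end{equation}
\end{lemma}

\begin{proof}
The measure \eqref{eq:graft} is positive. It has mass $1$ because $\sum_i\ell_i=1$. Let $Z$ have
this law, and let $X$ be the associated variable with variance $1$. Since $Z$ is bounded above and
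$|Z|$ is bounded away from $0$, we have $\tau=\infty$ and $X$ is compound Poisson.

For any function $g$ with $\E|g(Z)|<\infty$,
\begin{equation}\label{eq:interp}
  \E g(Z)-\int g\,dG_n=\int\Bigl\{g(-z)-\sum_i\ell_i(-z)g(x_i)\Bigr\}\mu(dz).
\end{equation}
For smooth $g$ the expression in braces is an interpolation remainder. It equals
$g^{(n)}(\xi)\,p_n(-z)/n!$ for some $\xi$. Here $p_n(-z)<0$, because $n$ is odd and all the nodes
are positive.

Apply this to polynomials. We find that $Z$ has the moments of $\Gamma$ up to order $2k$. If
$\int z^n\,d\mu<\infty$, its $n$th moment falls short of that of $\Gamma$ by
$\int|p_n(-z)|\,\mu(dz)$. Applying it to $g(x)=e^{tx}$ and using Lemma~\ref{lem:markov} gives
\[
  \E e^{tZ}<\int e^{tx}\,dG_n<(1-t)^{-3},\qquad 0<t<1 .
\]
So $K_X(t)<t^2/\{2(1-t)\}$ on $(0,1)$. Since $\E X^3=3$, we get $c_0=1$ and no contact point.

Put $H(t)=(1-t)^{-3}-\E e^{tZ}$. By \eqref{eq:KD} and \eqref{eq:kolm},
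$D(t)\sim2\int_0^1(1-u)H(ut)\,du$. Lemma~\ref{lem:taylor}, applied to $Z$ with $N=n$, gives
$H(t)\sim t^n\int|p_n(-z)|\,\mu(dz)/n!$ in the first case and $H(t)\sim\int r_n(tz)\,\mu(dz)$ in
the second. This proves \eqref{eq:graftD}.

In the first case both sides of \eqref{eq:graftorder} have order $t^n$. In the second, use
$u^nr_n(y)\le r_n(uy)\le r_n(y)$ for $0<u\le1$, together with the first assertion of
Lemma~\ref{lem:taylor}.
\end{proof}

\begin{theorem}[Realisation]\label{thm:fill}
\begin{enumerate}
\item[(i)] For every $k\ge1$ and $\omega\in\cB_k$ there is a centered compound Poisson variable with
$V=c_0=1$, finitely many positive jump sizes, and $\rho\asymp\omega$.
\item[(ii)] Let $\beta<1$ and $A>0$. An infinitely divisible law with $c_0=1$ and
$\rho(\eps)\sim A\eps^\beta$ exists if and only if, for some $k\ge1$,
\[
  \beta=1-\frac1{2k}\ \text{ and }\ A\le A_k,\qquad\text{or}\qquad
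  1-\frac1{2k}<\beta\le1-\frac1{2k+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:Bk}, the map $\eps\mapsto\eps/\omega(\eps)$ is an increasing bijection of
$(0,\infty)$ whose inverse $d$ satisfies \eqref{eq:dscale}. By \eqref{eq:inverse},
$\omega\le\omega_d\le2\omega$. By Lemma~\ref{lem:drop} it is enough to achieve $D\asymp d$ with
$c_0=1$, $\tau=\infty$ and no contact point.

The function $\psi(t)=d(t)/t^{2k}$ is nondecreasing, and $\psi(t)/t$ is nonincreasing. If
$\psi(0^+)>0$, then $Y_k$ has the required deficit.

Suppose $\psi(0^+)=0$. We use the standard concave regularisation \cite[Chapter~2]{BS}
\[
  \bar\psi(t)=\inf_{s>0}(1+t/s)\,\psi(s).
\]
It is concave and nondecreasing, and the two monotonicity properties give
$\psi\le\bar\psi\le2\psi$. Let $\zeta$ be the measure on $(0,1]$ for which $\zeta((u,1])$ is the
right derivative of $\bar\psi$ at $u\in(0,1)$. Let $m$ be the image of $s\,\zeta(ds)$ under
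$s\mapsto1/s$. For $0<t\le1$,
\[
  \bar\psi(t)=\int\min\{s,t\}\,\zeta(ds)=\int\min\{1,tz\}\,m(dz).
\]
In particular $m$ is a measure on $[1,\infty)$ of mass $\bar\psi(1)\in(0,\infty)$. Take for $\mu$ a
multiple of $z^{-2k}m(dz)$ small enough to satisfy \eqref{eq:small}. Then \eqref{eq:graftorder}
gives $D(t)\asymp t^{2k}\bar\psi(t)\asymp d(t)$.

(ii) \emph{Necessity.} By Corollary~\ref{cor:gaps}, the law lies in some band $k$ and $\beta$ lies
in the corresponding interval. If $\beta=1-1/(2k)$, then Theorem~\ref{thm:laguerre}(i) and
Proposition~\ref{prop:Lambda} give $A\le A_k$.

\emph{Sufficiency.} Put $\alpha=1/(1-\beta)\in[2k,2k+1]$ and choose $\gamma$ with
$A(\alpha,\gamma)=A$. By Lemma~\ref{lem:drop} and \eqref{eq:power}, we need
$D(t)\sim\gamma t^\alpha$ with $c_0=1$, $\tau=\infty$ and no contact point.

If $\alpha=2k$, then $p=\gamma\binom{2k+2}k$ lies in $(0,1]$. Take the canonical law
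$pG_k+(1-p)G_{k+1}$. The proof of Proposition~\ref{prop:Lambda} applies, with the first cumulant
difference multiplied by $p$.

If $\alpha=2k+1$, use Lemma~\ref{lem:graft} with
$\mu=\gamma(n+2)!\,\{2|p_n(-L)|\}^{-1}\delta_L$. Then $\int z^{2k}\,d\mu=O(1/L)$, so
\eqref{eq:small} holds for large $L$.

If $2k<\alpha<2k+1$, use $\mu(dz)=b\,z^{-1-\alpha}\,dz$ on $[L,\infty)$. By \eqref{eq:graftD},
\[
  D(t)\sim\frac{2b\,t^\alpha}{(\alpha+1)(\alpha+2)}\int_0^\infty r_n(y)\,y^{-1-\alpha}\,dy .
\]
The integral is finite and the coefficient does not depend on $L$. Choose $b$ to make the
coefficient equal to $\gamma$. Then choose $L$ large enough for \eqref{eq:small}.
\end{proof}

\section{The lowest frontier overall}\label{sec:lowest}

Theorem~\ref{thm:laguerre} rests on matching moments. It does not cover cases (a) and (b) of
Theorem~\ref{thm:bands}, where $\E X^3$ can be far below $3Vc_0$. We now remove this restriction.

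For $\sigma\ge0$ consider two centered variables, each with variance $V$ and third moment
$V\sigma$. The variable $B_\sigma$ takes as its two values the roots $a<0<b$ of $x^2-\sigma x-V$.
The variable $P_\sigma$ is infinitely divisible with $Z\equiv\sigma$. It is a scaled centered
Poisson variable when $\sigma>0$, and Gaussian when $\sigma=0$. Since $G_1=\delta_3$, scaling gives
$C_{P_\sigma}=\sigma\Lambda_1/3$.

We also have
\begin{equation}\label{eq:Bpole}
  C_{B_\sigma}(1)=\sigma/3 .
\end{equation}
Indeed $B_\sigma^2=\sigma B_\sigma+V$, so $K=K_{B_\sigma}$ satisfies
$K''=V+\sigma K'-(K')^2\le V+\sigma K'$. Gronwall's inequality gives $K\le K_{P_\sigma}$ on
$[0,\infty)$. So the pole $\sigma/3$ is feasible at $v=V$, and it is least by \eqref{eq:third}.

\subsection{Single crossing}

In the next two lemmas, either $X$ is arbitrary and $Y=B_\sigma$, or $X$ is infinitely divisible
and $Y=P_\sigma$. In both cases $X$ and $Y$ have the same variance.

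\begin{lemma}[Single crossing]\label{lem:cross}
Suppose the laws of $X$ and $Y$ differ, and $K_X(s)\le K_Y(s)$ for some $s>0$. Then $K_X<K_Y$ on
$(0,s)$, and $\E X^3<\E Y^3$.
\end{lemma}

\begin{proof}
\emph{The two-point case.} Write $e_x(t)=e^{xt}$, and let $*$ denote convolution on $[0,\infty)$.
By the Hermite--Genocchi formula, the divided difference of $x\mapsto e^{tx}$ at $y_0,\dots,y_m$ is
$(e_{y_0}*\dots*e_{y_m})(t)$. Put $w=e_a*e_a*e_b*e_b$. This function is positive on $(0,\infty)$.
It is log-concave there, being a convolution of log-concave functions.

Newton's interpolation formula at the nodes $a,a,b,b$ reads $e^{tx}=q_t(x)+w(t)\phi_t(x)$, where
$q_t$ is a polynomial of degree at most two and
\[
  \phi_t(x)=(x-a)^2(x-b)+(x-a)^2(x-b)^2\int_0^te^{xu}\,\frac{w(t-u)}{w(t)}\,du .
\]
We have $\E q_t(X)=\E q_t(Y)$ and $\phi_t(Y)=0$. For $0<t\le s$ the variable $\phi_t(X)$ is
integrable, and
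\[
  \E e^{tX}-\E e^{tY}=w(t)\,\E\phi_t(X).
\]
By log-concavity, $w(t-u)/w(t)$ is nondecreasing in $t>u$. So $\phi_t(x)$ is strictly increasing
in $t$ for $x\notin\{a,b\}$. The only centered law on $\{a,b\}$ is that of $Y$, so
$\PP(X\notin\{a,b\})>0$. Hence $\E\phi_t(X)<\E\phi_s(X)\le0$ for $0<t<s$. Finally,
\[
  \E X^3-\E Y^3=\E\bigl[(X-a)^2(X-b)\bigr]\le\E\phi_t(X)<0 .
\]

\emph{The Poisson case.} Put $F=K_X-K_Y$. By \eqref{eq:kolm},
\[
  F(t)=V\int_0^t(t-u)\,u\,e^{\sigma u}J(u)\,du,\qquad J(u)=\frac{\E e^{u(Z-\sigma)}-1}u .
\]
Since $\PP(Z\ne\sigma)>0$, strict convexity makes $J$ strictly increasing on $(0,s)$. As
$F(s)\le0$, it takes negative values. So there is $r\in(0,s]$ with $J<0$ on $(0,r)$ and $J>0$ on
$(r,s)$. Then $F$ is negative on $(0,r]$ and convex on $[r,s]$. With $F(s)\le0$ this gives $F<0$ on
$(0,s)$. Also $F(t)/t^3\to VJ(0^+)/6<0$, which is the last claim by \eqref{eq:third}.
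\end{proof}

\begin{lemma}[Transfer to smaller proxies]\label{lem:transfer}
Let $\theta>1$ and $c\ge0$. Suppose that $(\theta V,c)$ is feasible for both $X$ and $Y$, and that
$\theta f_Y(s)=1-cs$ for some $s>0$. Then $C_X(\theta_1)\le C_Y(\theta_1)$ for
$1\le\theta_1<\theta$. The inequality is strict unless $X$ and $Y$ have the same law.
\end{lemma}

\begin{proof}
Assume that the laws differ, and put $c_1=C_Y(\theta_1)$. Evaluating \eqref{eq:var} at $s$ gives
$c_1>c\ge0$. Consider the lines
\[
  l(t)=\frac{1-ct}\theta,\qquad l_1(t)=\frac{1-c_1t}{\theta_1}.
\]
Both lie below $f_Y$, and $l$ touches $f_Y$ at $s$. The lines are distinct and $f_Y$ is
differentiable at $s$, so $l_1(s)<l(s)$. The quotient $\{l(t)-l_1(t)\}/t$ is increasing, because
$l(0)<l_1(0)$. Since $f_X\ge l$,
\[
  \frac{f_X(t)-l_1(t)}t\ge\frac{l(s)-l_1(s)}s>0,\qquad t\ge s .
\]

Also $f_X(s)\ge l(s)=f_Y(s)$. Lemma~\ref{lem:cross} then gives $f_X>f_Y\ge l_1$ on $(0,s)$. With
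\eqref{eq:third} it also gives $\lim_{t\downarrow0}\{f_X(t)-f_Y(t)\}/t\in(0,\infty]$. As $f_X$ is
continuous on $[0,s]$, we conclude that $\inf_{t>0}\{f_X(t)-l_1(t)\}/t>0$. Equivalently,
$\sup_{t>0}\{1-\theta_1f_X(t)\}/t<c_1$. Since $c_1>0$, formula \eqref{eq:var} yields
$C_X(\theta_1)<c_1$.
\end{proof}

\subsection{The extremal laws}

\begin{theorem}[Two-point and Poisson comparison]\label{thm:lowest}
Let $X$ be centered with $0<V<\infty$, $\tau>0$ and $c_0>0$.
\begin{enumerate}
\item[(i)] $C_X(\theta)\ge C_{B_{3c_0}}(\theta)$ for all $\theta\ge1$.
\item[(ii)] If $X$ is infinitely divisible, then $C_X(\theta)/\Lambda_1(\theta)$ is strictly
increasing on $[1,\infty)$, unless $X$ has the law of $P_{3c_0}$, in which case it is constant. In
particular $C_X\ge c_0\Lambda_1$.
\end{enumerate}
Both $B_{3c_0}$ and $P_{3c_0}$ have variance $V$ and variance-exact pole $c_0$, so both lower
bounds are sharp at every $\theta$.
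\end{theorem}

\begin{proof}
(i) Suppose that $C_X(\theta)<c<C_{B_{3c_0}}(\theta)$ for some $\theta$ and $c$. Then $c>0$, and
$\theta>1$ by \eqref{eq:Bpole}. Define
\[
  g(\sigma)=\min_{0\le t\le1/c}\bigl\{\theta f_{B_\sigma}(t)-1+ct\bigr\}.
\]
The function $1/f_{B_\sigma}(t)=(2/V)\int_0^1(1-u)K_{B_\sigma}''(ut)\,du$ is positive and jointly
continuous in $(\sigma,t)$, so $g$ is continuous. We have $g(0)>0$, because $f_{B_0}\ge1$ by
\eqref{eq:Bpole}. We have $g(3c_0)<0$ by the choice of $c$.

So $g(\sigma)=0$ for some $\sigma\in(0,3c_0)$. The minimum is not attained at $t=0$, since
$\theta>1$. Lemma~\ref{lem:transfer} therefore applies with $Y=B_\sigma$ and $\theta_1=1$. It gives
$c_0\le\sigma/3<c_0$, a contradiction.

(ii) Let $1\le\theta_1<\theta$. Since $c_0>0$, we have $c:=C_X(\theta)>0$ by
Section~\ref{sec:setting}. Put $\sigma=3c/\Lambda_1(\theta)$, so that $C_{P_\sigma}(\theta)=c$. The
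supremum defining this value is attained, so Lemma~\ref{lem:transfer} applies with $Y=P_\sigma$. It
gives
\[
  C_X(\theta_1)\le\frac\sigma3\Lambda_1(\theta_1)
  =\frac{C_X(\theta)}{\Lambda_1(\theta)}\,\Lambda_1(\theta_1).
\]
The inequality is strict unless $X$ has the law of $P_\sigma$, and in that case $\sigma=3c_0$.
\end{proof}

\begin{corollary}[Return to the true variance]\label{cor:return}
Let $X$ be centered with variance $V$, and let $v>V>0$.
\begin{enumerate}
\item[(i)] Suppose $K_X(t)\le vt^2/2$ for all $t\ge0$. Let $u>0$ solve $(\sinh u)/u=v/V$, and put
$\sigma=2\sqrt V\sinh(u/2)$. Then $c_0\le\sigma/3$, with equality if and only if $X$ has the law of
$B_\sigma$. That law satisfies the hypothesis.
\item[(ii)] Suppose $X$ is infinitely divisible and $(v,c)$ is feasible. Then
$c_0\le c/\Lambda_1(v/V)$. Equality holds for $P_\sigma$ with $\sigma=3c/\Lambda_1(v/V)$.
\end{enumerate}
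\end{corollary}

\begin{proof}
(i) Let $\xi$ be Bernoulli with mean $p=1/(1+e^u)$. The Kearns--Saul inequality \cite{KS,BK} states
that
\[
  K_{\xi-p}(t)\le\frac{1-2p}{4u}\,t^2,\qquad t\in\R .
\]
At $t=2u$ both sides equal $(1-2p)u$. The ratio of this proxy to the variance is
$(1-2p)/\{2up(1-p)\}=(\sinh u)/u$. Rescaled to variance $V$, the variable $\xi-p$ takes the values
$\sqrt Ve^{u/2}$ and $-\sqrt Ve^{-u/2}$, so it has the law of $B_\sigma$. Now apply
Lemma~\ref{lem:transfer} with $c=0$ and $\theta_1=1$, and use \eqref{eq:Bpole}.

(ii) For $c_0>0$ the bound follows from Theorem~\ref{thm:lowest}(ii), and for $c_0=0$ it is
trivial. The equality case is the identity $C_{P_\sigma}=\sigma\Lambda_1/3$.
\end{proof}

By \cite[Corollary~5.6]{CW}, $\Lambda_1(\theta)\sim3/\log\theta$ as $\theta\to\infty$. So for an
infinitely divisible law, removing a large factor $\theta$ from the proxy multiplies the pole by at
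most $(\frac13+o(1))\log\theta$, and this is attained.

\begin{corollary}[A limit to optimising over the frontier]\label{cor:bennett}
Let $X$ be infinitely divisible with $c_0>0$, and put $h(u)=(1+u)\log(1+u)-u$ for $u\ge0$. For
every $x>0$,
\[
  \inf_{v\ge V}\bigl\{\sqrt{2vx}+\cstar(v)x\bigr\}\ge
  \frac V{3c_0}\,h^{-1}\Bigl(\frac{9c_0^2x}V\Bigr).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lowest}(ii), a pair $(v,c)$ that is feasible for $X$ is feasible for
$P_{3c_0}$. The Legendre transform of its envelope equals $x$ at $y=\sqrt{2vx}+cx$
\cite[Section~2.4]{BLM}. The Legendre transform of $K_{P_{3c_0}}$ at $y$ is
$Vh(3c_0y/V)/(9c_0^2)$, and it must be at least as large.
\end{proof}

The right side is Bennett's deviation \cite{Bennett} for variance $V$ and upper bound $3c_0$. Thus
the optimisation proposed in \cite[Section~8]{CW} never gains more over the variance-exact pair
than Bennett's inequality gains over Bernstein's.

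\section{Examples}\label{sec:examples}

\begin{example}[Exponent $3/4$]
The rule $G_2$ has nodes $2$ and $6$, with weights $3/4$ and $1/4$. Let $N_{27}$ and $N_1$ be
independent Poisson variables with means $27$ and $1$, and put
\[
  X=N_{27}+3N_1-30 .
\]
Then $V=36$ and $2Z$ has law $G_2$, so $c_0=1/2$. The cumulants of orders $3$ to $6$ are
$54,108,270,756$, while those of $W$ are $54,108,270,810$. Hence
\[
  \rho(\eps)\sim\frac{2}{3\cdot5^{1/4}}\,\eps^{3/4}.
\]
This law is purely locally controlled in the sense of \cite{CW}, and the coefficients of both the
square-root and the cube-root law there vanish. By Theorem~\ref{thm:laguerre}, no infinitely
divisible law in a band beyond the first has a lower ratio $\cstar(\theta V)/c_0$ at any $\theta$.
\end{example}

\begin{example}[Exponents $0.6$ and $0.7$]
Take $k=1$ and $\alpha=5/2$ in the proof of Theorem~\ref{thm:fill}(ii). The resulting law has three
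positive jump sizes, and a L\'evy density proportional to $|x|^{-11/2}$ on a negative half-line.
Its fourth moment is finite, and $\rho(\eps)\sim A\eps^{0.6}$ with any prescribed $A>0$. By
Corollary~\ref{cor:gaps}, no law has $\rho(\eps)\asymp\eps^{0.7}$, whether infinitely divisible or
not.
\end{example}

\begin{example}[Bounded positive jumps]
Let $X$ be infinitely divisible, and let the support of its L\'evy measure have supremum
$b\in(0,\infty)$. Then $C_X(\theta)\sim b/\log\theta$ as $\theta\to\infty$
\cite[Corollary~5.6]{CW}. So the monotone ratio in Theorem~\ref{thm:lowest}(ii) runs from $c_0$ to
$b/3$, and
\[
  c_0\Lambda_1(\theta)\le\cstar(\theta V)\le\frac b3\,\Lambda_1(\theta),\qquad\theta\ge1 .
\]
The ratio interpolates between the optimal variance-exact pole and the classical Bernstein pole.
\end{example}

\section{Discussion}

The two edge laws of \cite{CW} are the endpoints of the first of infinitely many bands. Up to
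constant factors, infinite divisibility places no restriction on the edge: every profile permitted
for an arbitrary law already occurs for a compound Poisson law. It does affect the sharp
constants, by replacing the two-point extremal law with a Poisson law.

Although \eqref{eq:sg} is a bound on the right tail, the interior of a band is reached only through
the left tail. If $X_-$ has all moments, \eqref{eq:integer} leaves only the endpoints. Each
endpoint is attained with finitely many jump sizes, by the constructions in
Theorem~\ref{thm:fill}(ii).

The edge also constrains the rest of the curve. By Theorem~\ref{thm:laguerre} and
\eqref{eq:explicit}, an infinitely divisible law in a late band has an almost constant frontier
over any fixed range of $v/V$, even though its initial slope is infinite.

Two questions are left open. We have described the frontier near $v=V$ and found its sharp lower
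envelope, but we have not characterised the convex functions on $[V,\infty)$ that are frontiers.
We also do not know whether $C_X/\Lambda_k$ is monotone for every infinitely divisible law in band
$k$ when $k\ge2$, as it is when $k=1$.

\end{document}
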